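# Look-Ahead Greedy: Optimal Prompt Compression under Quadratic Attention Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompts are compressed largely because attention has quadratic cost, yet the submodular compressor PC-SubMax charges a linear token price. We ask what can be guaranteed when the quadratic cost itself is charged. Retained sentences are read in possibly overlapping windows, and each window costs the square of its retained length. More generally, the cost may be any positive semidefinite quadratic form with non-negative entries.

The answer is governed by $\varphi=(\sqrt5-1)/2$. For a monotone submodular utility $U$ and a quadratic price $\ell$, our Look-Ahead Greedy algorithm finds a set $Q$ with $U(Q)-\ell(Q)\ge(1-e^{-\varphi})U(O)-\ell(O)$ for every set $O$. Here $1-e^{-\varphi}\approx0.461$. A deterministic variant obeys a hard quadratic budget at an arbitrarily small loss, and attains the coefficient $\varphi-\varepsilon$ on the modular part of the utility. Both constants are optimal unless P = NP. Thus the $(1/2,1)$ guarantee of PC-SubMax cannot be extended to these costs. We also settle the approximability of packing under a convex quadratic constraint, by improving the known hardness bound from $91/92$ to the known algorithmic ratio $\varphi$.

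## 1 Introduction

Selective prompt compression keeps a subset of the sentences of a long input. Zhang et al. (2026) introduced PC-SubMax, which scores a subset by lexical coverage, log-determinant diversity and query relevance, and subtracts a price proportional to its length. Their Regularized Greedy+Max (RGM) algorithm has a $(1/2,1)$ guarantee under a token budget.

The first reason they give for compression is the quadratic cost of self-attention. A linear price misses an effect of this cost: a retained sentence makes every sentence read alongside it more expensive. The effect matters most when the compressed text is read in several overlapping windows, such as overlapping chunks or the passages retrieved for different calls. The price of a sentence then depends on which other sentences are kept.

### 1.1 Related Work

Regularized submodular maximization studies objectives $U-\ell$ with $\ell$ modular. Distorted objectives give the guarantee $(1-1/e,1)$ under cardinality constraints and, up to $\varepsilon$, under matroid constraints (Harshaw et al., 2019; Feldman, 2021). Cost scaling gives $(1/2,1)$ by a simpler rule (Nikolakaki et al., 2021). RGM combines cost scaling with Greedy+Max (Yaroslavtsev et al., 2020) to handle a knapsack. Without a price, the optimal knapsack ratio is $1-1/e$ (Feige, 1998; Sviridenko, 2004), recently attained with $O(n^2)$ queries (arXiv:2612.21633).

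Quadratic costs have been studied as constraints. Klimm et al. (2022) maximize a modular objective under one convex quadratic constraint with non-negative entries. They obtain the ratio $\varphi\approx0.618$ by rounding and $1-\sqrt3/e\approx0.363$ by a greedy method, and show that $91/92+\varepsilon$ is NP-hard. Elbassioni and Nguyen (2017) also treat submodular objectives, for matrices with a non-negative factorization of constant rank.

These results leave three gaps.

1. *Prices are additive.* The regularized analyses assume that the price of an item never changes. With quadratic prices, we show that the coefficient of RGM falls to $1/4$.
2. *Objectives or matrices are restricted.* The ratio $\varphi$ is for modular objectives, and constant rank allows only a constant number of windows.
3. *The threshold is undetermined.* Even for modular objectives, the best bounds we know of are $0.618$ and $0.989$.

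We close these gaps with **L**ook-**A**head **G**reedy (LAG) and a matching hardness theorem. Our contributions are as follows.

- **An optimal guarantee for quadratic prices.** LAG achieves $(1-e^{-t},\,t+t^2)$ for every $t>0$, and hence $(1-e^{-\varphi},1)$. It has the query complexity of RGM. Under a token budget, it loses only a term exponentially small in the ratio of the budget to the longest sentence (Theorem 1).
- **Hard quadratic budgets.** A deterministic algorithm handles a quadratic price and an unrelated quadratic budget together. Its coefficients are $1-e^{-\varphi}-\varepsilon$ on the submodular utility, $\varphi-\varepsilon$ on relevance, and $1$ on the price (Theorem 2).
- **Matching hardness.** Unless P = NP, neither utility coefficient can be improved, and neither can any point of the trade-off curve (Theorem 4). In particular, the golden-ratio algorithm of Klimm et al. is optimal.

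Appendix A credits the techniques we use. Appendices B–D contain the proofs.

## 2 Problem Formulation

Let $V$ be a set of $n$ sentences with token lengths $c_e>0$. We write $\mathbf 1_S$ for the indicator vector of $S$. For a set function $g$, we put $g(T\mid S)=g(S\cup T)-g(S)$.

**Definition 1 (Utility).** A utility is a function $U=f+r$. Here $f$ is normalized, monotone and submodular, and is given by a value oracle. The term $r(S)=\sum_{e\in S}r_e$ is modular, with $r_e\ge0$.

In PC-SubMax, $r$ is query relevance and $f$ combines diversity with *lexical coverage*, the fraction of the input's distinct words that occur in $S$.

**Definition 2 (Quadratic cost).** A quadratic cost is a function $S\mapsto\mathbf 1_S^\top A\mathbf 1_S$, where $A$ is an explicitly given symmetric positive semidefinite matrix with non-negative entries.

Given a price $\ell$ with matrix $A$, a cost $c$ with matrix $C$, and a budget $B>0$, the problem is

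$$
\max_{S\subseteq V}\ G(S)=U(S)-\ell(S)\qquad\text{s.t.}\qquad c(S)\le B. \tag{1}
$$

A *token budget* is the case $C=\operatorname{Diag}(c_e)$. If $A$ is diagonal too, (1) is the problem of Zhang et al. We allow $B=\infty$.

An algorithm has an $(\alpha,\beta)$ guarantee if it returns a feasible $Q$ with $G(Q)\ge\alpha U(O)-\beta\ell(O)$ for every feasible $O$. Throughout, $\varphi$ is the positive root of $t+t^2=1$, and $\kappa\ge1$ is the largest size of a feasible set. We describe the algorithms in exact arithmetic. Replacing their irrational parameters by rationals costs an arbitrarily small amount in the coefficients.

## 3 LAG: Prompt Compression with Quadratic Costs

### 3.1 Quadratic Cost Construction

**Window costs.** Let $\mathcal W$ be a family of subsets of $V$, called windows, with weights $\omega_W\ge0$. Dense attention within each window costs

$$
\sum_{W\in\mathcal W}\omega_W\Big(\sum_{e\in S\cap W}c_e\Big)^2 .
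$$

Its matrix is a sum of non-negative positive semidefinite matrices of rank one, so it is a quadratic cost. A linear token price can be added on the diagonal.

**Diagonal cost.** We write $d(S)=\sum_{e\in S}A_{ee}$ for the price that the sentences of $S$ would pay separately.

**Lemma 1.** *A quadratic cost $\ell$ with matrix $A$ has the following properties.*

1. *It is monotone, and $d(S)\le\ell(S)$. For $e\notin S$, the marginal $\ell(e\mid S)=A_{ee}+2(A\mathbf 1_S)_e$ is non-decreasing in $S$.*
2. *For all vectors $x,y$, we have $2x^\top Ay\le2\sqrt{(x^\top Ax)(y^\top Ay)}\le x^\top Ax+y^\top Ay$.*
3. *For $X\subseteq V$, the function $\ell(\cdot\mid X)$ is a quadratic cost on $V\setminus X$. Its matrix $A^X$ has the off-diagonal entries of $A$ and the diagonal entries $\ell(e\mid X)$.*

### 3.2 Sentence Selection Procedure

The obvious approach is to run RGM with current marginal prices. At a set $S$, it records the best feasible one-item extension. It then adds the feasible sentence maximizing $(U(e\mid S)-2\ell(e\mid S))/c_e$, and stops if this score is not positive. The output is the best set visited or recorded.

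**Proposition 1.** *With a quadratic price and a token budget that admits all of $V$, RGM has a $(1/4,1)$ guarantee. The constant $1/4$ is tight, even for lexical coverage, a window cost and sentences of equal length.*

In the tight example, RGM accepts one sentence that belongs to every window and so triples all later prices. Algorithm 1 charges for such effects in advance. It assumes a token budget. Sentences longer than $B$ are discarded, and $c_{\max}$ is the largest remaining length.

> **Algorithm 1: Look-Ahead Greedy**
>
> **Input:** utility $U$, price matrix $A$, lengths $c_e$, budget $B$, horizon $t>0$.
>
> 1. Set $N=\lceil tn\rceil$, $\delta=t/N$ and $S=\emptyset$.
> 2. For $i=1,\dots,N$, skip the round if $c(S)>B-c_{\max}$. Otherwise:
>    - Set $w_i=(1-\delta)^{N-i}$ and $\gamma_i=\delta(N-i)$.
>    - Among $y\in[0,1]^V$ that vanish on $S$ and satisfy $\sum_e c_ey_e\le B$, maximize
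>      $$\sum_{e\notin S}y_e\big(w_iU(e\mid S)-\ell(e\mid S)\big)-\gamma_i\,y^\top Ay .$$
>    - Add at most one sentence to $S$, choosing $e$ with probability $\delta y_e$.
> 3. Return $Q=S$.

**Algorithm overview.** The sampling step is valid because $\delta n\le1$. The linear part of the objective is the usual distorted marginal gain. The new part is the look-ahead term $\gamma_i\,y^\top Ay$, in which $\gamma_i$ is the remaining time. A step in direction $y$ raises the marginal prices of an unknown comparator $O$ in all later rounds, at total rate $2\gamma_i\mathbf 1_O^\top Ay$. By Lemma 1, this is at most $\gamma_i\,y^\top Ay+\gamma_i\ell(O)$. The look-ahead term pays the first summand, and the second is charged to $O$.

**Theorem 1 (LAG guarantee).** *Let $p=0$ if $B=\infty$. Otherwise assume $t\le1$ and let $p=\min\{1,\ t^{-1}(te^{1-t})^{B/c_{\max}}\}$. Algorithm 1 always returns a feasible set, and for every feasible $O$,*

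$$
\mathbb E\,G(Q)\ \ge\ (1-p)(1-e^{-t})\,U(O)-t\,d(O)-t^2\ell(O). \tag{2}
$$

*In particular, $t=\varphi$ gives*

$$
\mathbb E\,G(Q)\ \ge\ \big(1-e^{-\varphi}-0.906^{B/c_{\max}}\big)U(O)-\ell(O).
$$

**Variant for quadratic budgets.** Appendix C removes the dependence on $c_{\max}$ and allows the budget itself to be quadratic. It also raises the coefficient on relevance.

**Theorem 2 (Quadratic price and quadratic budget).** *For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm for (1) returns a feasible $Q$ such that, for every feasible $O$,*

$$
G(Q)\ \ge\ (1-e^{-\varphi}-\varepsilon)f(O)+(\varphi-\varepsilon)\,r(O)-\ell(O).
$$

### 3.3 Computational Complexity Analysis

LAG needs new utility values only when $S$ changes. Its additional work over RGM involves only the known matrix $A$.

**Theorem 3.** *Algorithm 1 uses $O(n\kappa)$ value queries and solves at most $N=\lceil tn\rceil$ convex quadratic programs in at most $n$ variables. A deterministic version satisfies (2) without the expectation, using $O(n^2N)$ queries and $O(nN)$ such programs.*

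The algorithm of Theorem 2 enumerates $n^{O(\varepsilon^{-9})}$ starting sets. It establishes the threshold and is not meant for practical use.

## 4 Optimality of the Guarantees

The following bounds hold for sentences of equal length and window costs with equal weights. The size of a window and the number of windows containing a sentence are bounded by constants independent of $n$.

**Theorem 4 (Hardness).** *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves any of the following.*

1. *With a window-cost budget and no price: the ratio $1-e^{-\varphi}+\varepsilon$ for lexical coverage, or the ratio $\varphi+\varepsilon$ for $U(S)=|S|$.*
2. *With a window-cost price and no budget: the guarantee $(1-e^{-\varphi}+\varepsilon,1)$ for lexical coverage, or $(\varphi+\varepsilon,1)$ for modular utilities.*
3. *With a window-cost price and no budget, for any fixed $t>0$ and integer $m\ge1$: the guarantee*
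$$G(Q)\ge(1-e^{-t}+\varepsilon)U(O)-t\,d(O)-t^2\ell(O)$$
*for lexical coverage, even if it is required only for sets $O$ with exactly $m$ sentences in every window.*

*The same holds for randomized algorithms unless NP ⊆ BPP.*

**The trade-off curve.** The comparators in part 3 have $d(O)=\ell(O)/m$. Taking $m=1$ shows that $(1-e^{-t},\,t+t^2)$ is the exact trade-off curve for quadratic prices without a budget.

**Crowded windows.** Now compare only with sets satisfying $d(O)\le\ell(O)/m$, again without a budget. By Theorems 1, 3 and 4, the best $(\alpha,1)$ guarantee has $\alpha=1-e^{-t_m}$, where $t_m>0$ solves $t_m/m+t_m^2=1$.

| $m$ | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|
| optimal $\alpha$ | 0.461 | 0.542 | 0.595 | $1-1/e$ |

**One window.** The barrier needs many windows. With a single window and a token budget, the price depends only on the retained length. Running a $(1-1/e)$-approximate knapsack algorithm for every integer length then gives $(1-1/e,1)$.

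## 5 Conclusion

Charging for attention in overlapping windows lowers the best regularized guarantee to $(1-e^{-\varphi},1)$, and the best coefficient on modular relevance to $\varphi$. A single look-ahead term lets a greedy method reach the first bound. These are worst-case statements about the surrogate objective; we have not measured downstream accuracy. The threshold when each sentence lies in at most two windows remains open.

# Appendix

## A Additional Related Work

**Algorithms.** The weights $w_i$ come from Feldman (2021) and Harshaw et al. (2019). Adding one random item from a best direction follows Random Greedy (Buchbinder et al., 2014). Derandomization by distributions of small support is due to Buchbinder and Feldman (2018).

Appendix C uses the relaxation of Klimm et al. (2022), which bounds the diagonal and the full quadratic form separately. The equation $t+t^2=1$ is also theirs. We combine this relaxation with continuous greedy (Calinescu et al., 2011), and with enumeration and concentration in the style of Kulik et al. (2013).

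**Hardness.** Our reduction uses the partition gadget of Feige (1998). Barman et al. (2021) exploited the Poisson behavior of such gadgets for concave coverage, and Paccagnan and Gairing (2021) did so for congestion costs. The factor $2$ for minimizing sums of squared loads (Makarychev and Sviridenko, 2018; Paccagnan and Gairing, 2021) corresponds to $t=1$ on our curve. Here we need to control coverage and squared load together, for selections of every size.

## B Omitted Proofs for Section 3

**Proof of Lemma 1.** Part 1 follows by expanding the form and using non-negativity of the entries. Part 2 is the Cauchy–Schwarz inequality for $A$, followed by the AM–GM inequality. For part 3, if $S\cap X=\emptyset$ then

$$
\ell(S\mid X)=\mathbf 1_S^\top A\mathbf 1_S+\sum_{e\in S}2(A\mathbf 1_X)_e .
$$

So $A^X$ is a principal submatrix of $A$ plus a non-negative diagonal matrix. ∎

**Proof of Proposition 1.** Let $S$ be the last set on the path. Summing the accepted marginals gives $U(S)\ge2\ell(S)$, that is, $\ell(S)\le G(S)$. By submodularity, the stopping rule and Lemma 1,

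$$
\begin{aligned}
U(O)&\le U(S)+2\sum_{e\in O\setminus S}\ell(e\mid S)\le U(S)+2d(O)+4\,\mathbf 1_O^\top A\mathbf 1_S\\
&\le G(S)+3\ell(S)+4\ell(O)\le4G(S)+4\ell(O).
\end{aligned}
$$

For tightness, take $k\ge2$ disjoint groups of $4k$ words. Sentence $o_j$ contains group $j$, and sentence $z$ contains $k+4$ words from each group. Repeat words to make all lengths equal. Let

$$
\ell(S)=\frac1{8k}\sum_{j=1}^k|S\cap\{o_j,z\}|^2 .
$$

Initially, $U-2\ell$ equals $1/k$ for $z$ and $3/(4k)$ for each $o_j$, so RGM adds $z$. Each $o_j$ then has marginal utility below $3/(4k)$ and marginal price $3/(8k)$, so the path stops. The output has $G(Q)=1/8+O(1/k)$. The set $\{o_1,\dots,o_k\}$ has utility $1$ and price $1/8$. An $(\alpha,1)$ guarantee therefore requires $\alpha\le1/4$. ∎

**Proof of Theorem 1.** A sentence is added only when $c(S)\le B-c_{\max}$, so the output is feasible.

Let $S_i$ be the set after round $i$, and let $y^i$ be the vector chosen in that round. In a skipped round put $y^i=0$ and $\chi_i=0$; otherwise put $\chi_i=1$. Write $o=\mathbf 1_O$, and define

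$$
\Phi_i=w_iU(S_i)-\ell(S_i)\qquad(0\le i\le N).
$$

Then $\Phi_0=0$, $\Phi_N=G(Q)$ and $w_i-w_{i-1}=\delta w_i$.

*One round.* Condition on $S_{i-1}=S$. Let $g_e=w_iU(e\mid S)-\ell(e\mid S)$. The expected change of the potential is

$$
\mathbb E[\Phi_i-\Phi_{i-1}\mid S]=\delta w_iU(S)+\delta\,g^\top y^i. \tag{3}
$$

If the round is not skipped, $\mathbf 1_{O\setminus S}$ is a candidate for $y^i$. Submodularity and Lemma 1 then give

$$
g^\top y^i-\gamma_i(y^i)^\top Ay^i\ \ge\ w_i\big(U(O)-U(S)\big)-d(O)-2o^\top A\mathbf 1_S-\gamma_i\ell(O).
$$

Substituting into (3), we obtain

$$
\mathbb E[\Phi_i-\Phi_{i-1}\mid S]\ \ge\ \delta\Big(\chi_iw_iU(O)-d(O)-2o^\top A\mathbf 1_S-\gamma_i\ell(O)+\gamma_i(y^i)^\top Ay^i\Big). \tag{4}
$$

This also holds in a skipped round, where the left side is non-negative and the right side is non-positive.

*The interaction terms.* Since $y^j$ vanishes on $S_{j-1}$, we have $\mathbb E\mathbf 1_{S_j}-\mathbb E\mathbf 1_{S_{j-1}}=\delta\,\mathbb Ey^j$. Hence $\sum_{i=1}^N\mathbb E\mathbf 1_{S_{i-1}}=\sum_{j=1}^N\gamma_j\mathbb Ey^j$. By Lemma 1,

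$$
\sum_{i=1}^N2\,\mathbb E\,o^\top A\mathbf 1_{S_{i-1}}\ \le\ \sum_{j=1}^N\gamma_j\Big(\ell(O)+\mathbb E\,(y^j)^\top Ay^j\Big).
$$

Sum (4) over all rounds and apply this bound. The look-ahead terms cancel, leaving

$$
\mathbb E\,G(Q)\ \ge\ \delta\sum_iw_i\,\mathbb E\chi_i\;U(O)-t\,d(O)-2\delta\sum_i\gamma_i\,\ell(O).
$$

Here $\delta\sum_iw_i=1-(1-\delta)^N\ge1-e^{-t}$ and $2\delta\sum_i\gamma_i=\delta^2N(N-1)\le t^2$. It remains to show that $\mathbb E\chi_i\ge1-p$.

*Skipped rounds.* If $B=\infty$, no round is skipped. Otherwise let $b=B/c_{\max}$ and $Z(S)=t^{-c(S)/c_{\max}}$. Convexity gives $t^{-u}-1\le u(1/t-1)$ for $u\in[0,1]$. Since $\sum_ec_ey^i_e\le B$, each round multiplies $\mathbb EZ$ by at most $1+\delta b(1/t-1)$. Thus $\mathbb EZ(S_i)\le e^{(1-t)b}$ for every $i$. By Markov's inequality,

$$
\Pr[c(S_i)>B-c_{\max}]\le t^{b-1}e^{(1-t)b}.
$$

This proves (2). The last claim follows from $d(O)\le\ell(O)$, $\varphi e^{1-\varphi}<0.906$ and $1-e^{-\varphi}<\varphi$. ∎

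**Pruning.** Suppose we are given a finitely supported distribution and $J$ real functions on its support. By Carathéodory's theorem, some distribution on at most $J+1$ of these points has the same $J$ expectations. It can be found by Gaussian elimination. We call this replacement *pruning*.

**Proof of Theorem 3.** The set $S$ changes at most $\kappa$ times, and each change requires at most $n$ new queries.

For the deterministic version, maintain the distribution of $S$ explicitly. In each round, apply the transition of Algorithm 1 to every set in the support. Then prune, preserving the expectations of $U$, of $\ell$, of the $n$ coordinates of $\mathbf 1_S$ and, if $B<\infty$, of $Z$. The support has at most $n+4$ sets, so a round takes $O(n^2)$ queries and $O(n)$ quadratic programs.

These are the only expectations that the proof of Theorem 1 carries from one round to the next. So the final distribution satisfies (2), and we return the best set in its support. ∎

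## C A Deterministic Variant for Quadratic Budgets

This appendix proves Theorem 2. We first show that a small starting set makes all remaining sentences of the comparator cheap relative to the remaining budget.

**Lemma 2.** *Let $k,K$ be positive integers, let $O$ be feasible, and let $g$ be normalized, monotone and submodular. There are sets $X\subseteq O'\subseteq O$ such that $|X|\le kK$, $g(O')\ge(1-1/k)g(O)$, and*

$$
c(e\mid X)\le\frac2K\big(B-c(X)\big)\qquad\text{for all }e\in O'\setminus X .
$$

*Proof.* If $|O|\le kK$, take $X=O'=O$. Otherwise put $m_e=c(e\mid O\setminus\{e\})$ for $e\in O$. Split the $kK$ elements with the largest $m_e$ into $k$ groups of size $K$. By submodularity, the losses $g(D\mid O\setminus D)$ over the groups $D$ sum to at most $g(O)$. Choose a group $D$ with loss at most $g(O)/k$. Let $O'=O\setminus D$, and let $X$ be the union of the other groups.

The sum $\sum_{j\in D}m_j$ involves the same matrix entries as $c(O)-c(O')$, and counts each at most twice. So for $e\in O'\setminus X$,

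$$
B-c(X)\ge c(O)-c(O')\ge\tfrac12\sum_{j\in D}m_j\ge\tfrac K2m_e\ge\tfrac K2\,c(e\mid X).\qquad∎
$$

**Parameters.** Put

$$
k=\lceil10/\varepsilon\rceil,\quad\eta=1/k,\quad\theta=\eta^8/49,\quad K=2/\theta,\quad\tau=\varphi-\eta,\quad N=kn^2,\quad\delta=\tau/N,
$$

and $w_i=(1-\delta)^{N-i}$. Note that $\tau+\tau^2\le1-\eta$.

The algorithm tries every feasible $X$ with $|X|\le kK$. For each, it tries every positive number $M=2^jU(\{e\})$ with $e\in V$ and $0\le j\le\lceil\log_2n\rceil$. For one such pair, define

$$
R=B-c(X),\qquad V'=\{e\notin X:\ c(e\mid X)\le\theta R,\ r_e\le M\},\qquad h(S)=\min\{f(S\mid X),M\}.
$$

The function $h$ is normalized, monotone and submodular. Let $\bar A$ and $\bar C$ be the restrictions of $A^X$ and $C^X$ to $V'$, with diagonal vectors $\bar a$ and $\bar c$. Define

$$
\begin{aligned}
P&=\{y\in[0,1]^{V'}:\ \bar c^\top y\le R,\ \ y^\top\bar Cy\le R,\ \ r^\top y\le M\},\\
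\psi(y)&=r^\top y-\bar a^\top y-\tau\,y^\top\bar Ay .
\end{aligned}
$$

The set $P$ is convex and down-closed, and $\psi$ is concave.

**Procedure.** Maintain a vector $x$ and an explicit distribution of a set $S\subseteq V'$. Start from $x=0$ and $S=\emptyset$. Round $i=1,\dots,N$ has two steps.

1. Compute $u_e=\mathbb E\,h(e\mid S)$ for $e\in V'$. By convex programming, find $y^i\in P$ that maximizes $w_iu^\top y+\psi(y)$ within additive error $\eta M/2$.
2. Process each $e\in V'$ in turn. With probability $\delta y^i_e/(1-x_e)$, independently of $S$, replace $S$ by $S\cup\{e\}$. Increase $x_e$ by $\delta y^i_e$. Then prune, preserving the expectations of $h(S)$, of all marginals $h(j\mid S)$, and of all indicators $\mathbf 1[T\subseteq S]$ with $|T|\le4$.

Finally, record every feasible set $X\cup S$ with $S$ in the support. The output $Q$ is the best set recorded over all pairs $(X,M)$, or $\emptyset$ if that is better. All supports have size $O(n^4)$, so the algorithm runs in polynomial time for fixed $\varepsilon$.

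**Independence.** We always have $x_e\le\tau<2/3$. The probability in step 2 therefore lies between $\delta y_e^i$ and $3\delta\le1$. The procedure maintains

$$
\Pr[T\subseteq S]=\prod_{j\in T}x_j\qquad(|T|\le4). \tag{5}
$$

Indeed, if $e\in T$ is inserted with probability $q$, the left side becomes $(x_e+q(1-x_e))\prod_{j\in T\setminus\{e\}}x_j$. At the end, $x/\tau$ is the average of the vectors $y^i$, so it lies in $P$.

**Lemma 3.** *In the final distribution, $\Pr[c(X\cup S)>B]\le\eta^2$.*

*Proof.* If $R=0$, then $\bar C$ has zero diagonal and hence vanishes. Otherwise rescale so that $R=1$. By (5),

$$
\mathbb E\,c(S\mid X)\le\bar c^\top x+x^\top\bar Cx\le\tau+\tau^2\le1-\eta .
$$

The square of the cost has degree four in the membership indicators. By (5), the variance is therefore the same as under full independence. Put $v_e=x_e(1-x_e)$ and $b_e=\bar c_e+2\sum_{j\ne e}\bar C_{ej}x_j$. Expanding in the centered indicators gives

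$$
\operatorname{Var}c(S\mid X)=\sum_eb_e^2v_e+4\sum_{e<j}\bar C_{ej}^2v_ev_j .
$$

By Lemma 1, $\bar C_{ej}\le\theta$ and $(\bar Cx)_e\le\sqrt{\bar c_e\,x^\top\bar Cx}\le\sqrt\theta$. Hence $b_e\le3\sqrt\theta$. Also $\sum_eb_ex_e\le\tau+2\tau^2\le2$. The variance is thus at most $6\sqrt\theta+2\theta\tau^2\le7\sqrt\theta=\eta^4$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix a feasible $O$ and put $F=U(O)$. If $F=0$, the empty set suffices. Otherwise apply Lemma 2 to $g=(1-e^{-\varphi})f+\varphi r$, obtaining $X$ and $O'$.

The largest singleton utility in $O$ lies in $[F/n,F]$, so one of the values $M$ lies in $[F,2F]$. Consider this pair $(X,M)$, and let $T=O'\setminus X$. Then $T\subseteq V'$ and $h(T)=f(T\mid X)$. Moreover $\mathbf 1_T\in P$, since $\bar c^\top\mathbf 1_T\le c(T\mid X)\le R$ and $r(T)\le M$.

*Expected value.* Let $H_i$ be the value of $\mathbb E\,h(S)$ after round $i$. One insertion changes each expected marginal by at most $3\delta M$, and pruning does not change it. Therefore

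$$
H_i-H_{i-1}\ge\delta\,u^\top y^i-3n^2\delta^2M .
$$

Submodularity gives $u^\top\mathbf 1_T\ge h(T)-H_{i-1}$. By the choice of $y^i$,

$$
w_iH_i-w_{i-1}H_{i-1}+\delta\psi(y^i)\ \ge\ \delta w_ih(T)+\delta\psi(\mathbf 1_T)-3n^2\delta^2M-\delta\eta M/2 .
$$

The error terms sum to at most $4\eta F$. Hence

$$
H_N+\delta\sum_i\psi(y^i)\ \ge\ (1-e^{-\tau})h(T)+\tau\psi(\mathbf 1_T)-4\eta F. \tag{6}
$$

Convexity gives $x^\top\bar Ax\le\tau\delta\sum_i(y^i)^\top\bar Ay^i$. Together with (5), this yields

$$
\mathbb E\big[r(S)-\ell(S\mid X)\big]\ \ge\ r^\top x-\bar a^\top x-x^\top\bar Ax\ \ge\ \delta\sum_i\psi(y^i).
$$

Since $\tau+\tau^2\le1$, we also have $\tau\psi(\mathbf 1_T)\ge\tau r(T)-\ell(T\mid X)$.

Define $Y(S)=G(X)+h(S)+r(S)-\ell(S\mid X)$, so that $Y(S)\le G(X\cup S)$. Substituting the last two bounds into (6) gives

$$
\mathbb EY\ \ge\ (1-e^{-\tau})f(O')+\tau r(O')-\ell(O')-4\eta F\ \ge\ g(O)-\ell(O)-6\eta F .
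$$

*Infeasible outcomes.* Let $\mathcal E$ be the event $c(X\cup S)>B$. We have $Y\le2M+r(S)$. By (5),

$$
\mathbb E\,r(S)^2\le(r^\top x)^2+M\,r^\top x\le(\tau^2+\tau)M^2\le M^2 .
$$

Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E[Y\mathbf 1_{\mathcal E}]\le2M\eta^2+M\eta\le4\eta F$.

Finally, $G(Q)\ge0$, and $G(Q)\ge Y(S)$ outside $\mathcal E$. Thus

$$
G(Q)\ \ge\ \mathbb EY-\mathbb E[Y\mathbf 1_{\mathcal E}]\ \ge\ g(O)-\ell(O)-10\eta F .
$$

Since $10\eta\le\varepsilon$, the theorem follows. ∎

## D Omitted Proofs for Section 4

**Label Cover.** An instance consists of a simple biregular bipartite graph $(V_1,V_2,E)$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_{ab}:\Sigma_1\to\Sigma_2$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. We use the following theorem (Arora et al., 1998; Raz, 1998; Feige, 1998).

> For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from instances in which every labeling satisfies at most a $\gamma$ fraction of the edges (NO). The degrees and alphabet sizes are bounded by constants depending only on $\gamma$.

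**Construction.** Fix $\delta\in(0,1/2]$ and take $\gamma=\delta^4$. Let $\Gamma(b)$ be the neighborhood of $b\in V_2$.

- The *words* are the pairs $(b,\xi)$, where $b\in V_2$ and $\xi:\Sigma_2\to\Gamma(b)$.
- The *sentences* are the pairs $(a,\sigma)\in V_1\times\Sigma_1$. Sentence $(a,\sigma)$ contains the word $(b,\xi)$ if $a\in\Gamma(b)$ and $\xi(\pi_{ab}(\sigma))=a$.
- Each word defines a *window*, consisting of the sentences that contain it.

The construction has polynomial size. By biregularity, all sentences have the same constant number of words, and each window has constant size.

For a multiset $S$ of sentences, let $N_S$ count those that contain a uniformly random word. Then $\Pr[N_S>0]$ is the fraction of words covered, and $\mathbb EN_S^2$ is a window cost with equal weights.

**Lemma 4.** *In a YES instance, some set $O$ of $|V_1|$ sentences has $N_O\equiv1$. In a NO instance, every multiset $S$ of $s|V_1|$ sentences satisfies*

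$$
\mathbb EN_S^2\ge(1-\delta)(s+s^2)-\delta,\qquad\Pr[N_S>0]\le1-e^{-s}+(2+s)\delta .
$$

*Proof.* Given a satisfying labeling $(\sigma_a),(\rho_b)$, take the sentences $(a,\sigma_a)$. The word $(b,\xi)$ occurs in exactly one of them, namely the one with $a=\xi(\rho_b)$.

Now consider a NO instance. Let $L(a)$ be the multiset of labels $\sigma$ with $(a,\sigma)\in S$. Let $s_b$ be the average of $|L(a)|$ over $a\in\Gamma(b)$. Biregularity gives $\mathbb E_bs_b=s$.

For fixed $b$, we can write $N_S=\sum_{\rho\in\Sigma_2}Y_\rho$, where

$$
Y_\rho=\#\{\sigma\in L(\xi(\rho)):\ \pi_{\xi(\rho)b}(\sigma)=\rho\}.
$$

These variables are independent non-negative integers, and their means sum to $s_b$. Put $p_{b,\rho}=\Pr[Y_\rho>0]$ and $p_b=\max_\rho p_{b,\rho}$.

*The probabilities $p_b$ are small.* Give each $b$ a label attaining $p_b$. Give each $a$ a uniformly random label from $L(a)$, or an arbitrary label if $L(a)$ is empty. On an $\mathbb E_bp_b$ fraction of the edges, some member of $L(a)$ projects to the label of $b$. At most an $s\delta^2$ fraction of the edges have $|L(a)|>\delta^{-2}$. The expected fraction of satisfied edges is therefore at least $\delta^2(\mathbb E_bp_b-s\delta^2)$. It is also at most $\delta^4$, so

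$$
\mathbb E_bp_b\le(1+s)\delta^2. \tag{7}
$$

*Squared load.* By the Cauchy–Schwarz inequality, $(\mathbb EY_\rho)^2\le p_b\,\mathbb EY_\rho^2$. Since $Y_\rho^2\ge Y_\rho$, it follows that $\operatorname{Var}Y_\rho\ge(1-p_b)\mathbb EY_\rho$. Using $p_bs_b\le\delta s_b^2+p_b/\delta$, we get

$$
\mathbb E[N_S^2\mid b]\ \ge\ s_b^2+s_b-p_bs_b\ \ge\ (1-\delta)s_b^2+s_b-p_b/\delta .
$$

Average over $b$. Jensen's inequality and (7) give the first bound.

*Coverage.* We have $p_{b,\rho}\le\mathbb EY_\rho$, and $1-p\ge e^{-p/(1-\delta)}$ for $0\le p\le\delta$. So if $p_b\le\delta$, then

$$
\Pr[N_S=0\mid b]=\prod_\rho(1-p_{b,\rho})\ge e^{-s_b/(1-\delta)} .
$$

By (7), $\Pr_b[p_b>\delta]\le(1+s)\delta$. Jensen's inequality now yields

$$
\Pr[N_S=0]\ \ge\ e^{-s/(1-\delta)}-(1+s)\delta\ \ge\ e^{-s}-(2+s)\delta .
$$

The last step uses $e^{-s}-e^{-s/(1-\delta)}\le se^{-s}\delta/(1-\delta)\le\delta$. ∎

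**Proof of Theorem 4.** If some word occurs in no sentence, the instance is not a YES instance and can be rejected. We may thus assume that $\Pr[N_S>0]$ is exactly the lexical coverage of $S$.

*Part 1.* Use the budget $\mathbb EN_S^2\le1$. In a YES instance, a feasible set has coverage $1$ and size $|V_1|$. In a NO instance, every feasible set of size $s|V_1|$ satisfies $s+s^2\le(1+\delta)/(1-\delta)$. Hence $s\le\varphi+O(\delta)$, and the coverage is at most $1-e^{-\varphi}+O(\delta)$. For small $\delta$, either of the stated ratios distinguishes the two cases.

*Part 3.* Make $m$ copies of the set of sentences. Give each copy its own vocabulary, but let all copies share the original windows. For a selection $S$, put

$$
s=\frac{|S|}{m|V_1|},\qquad q(S)=\frac{\mathbb EN_S^2}{m^2},
$$

where $N_S$ counts the selected sentences in a random window.

In a YES instance, the $m$ copies of the set from Lemma 4 form a set $O$ with exactly $m$ sentences in every window. It has $U(O)=q(O)=1$.

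In a NO instance, apply the first bound of Lemma 4 to the underlying multiset. Apply the second bound to each copy and use concavity. This gives

$$
q(S)\ge(1-\delta)(s/m+s^2)-\delta,\qquad U(S)\le1-e^{-s}+(2+s)\delta. \tag{8}
$$

Set $\ell=\lambda q$, where $\lambda=e^{-t}/(1/m+2t)$. The concave function

$$
J(s)=1-e^{-s}-\lambda(s/m+s^2)
$$

is maximized at $s=t$. In a YES instance, $\ell(O)=\lambda$ and $d(O)=\lambda/m$, so the stated guarantee gives $G(Q)\ge J(t)+\varepsilon$. In a NO instance, (8) gives

$$
\max_SG(S)\ \le\ \sup_{s\ge0}\Big(J(s)+\delta\big[2+s+\lambda(1+s/m+s^2)\big]\Big).
$$

For $\delta\le1/2$, the supremum is attained in a bounded interval independent of $\delta$. It therefore tends to $J(t)$ as $\delta\to0$, and a small constant $\delta$ separates the two cases. The separation persists when $\lambda$ is replaced by a sufficiently close rational.

*Part 2.* For coverage, take $m=1$ and $t=\varphi$ in part 3. Then $t\,d(O)+t^2\ell(O)=\ell(O)$.

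For a modular utility, take $m=1$, $U(S)=|S|/|V_1|$ and $\lambda=1/(1+2\varphi)$. The same argument applies with $J(s)=s-\lambda(s+s^2)$, whose maximum is $J(\varphi)=\varphi-\lambda$.

*Randomized algorithms.* In each construction, the normalized objective is bounded above by a constant. On a YES instance, a guarantee in expectation therefore yields a value above the NO bound with probability bounded away from zero. Repetition would then give NP ⊆ BPP. ∎
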